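# Leader-Following Consensus of Multiple Linear Systems Without Observers: The Limits of Topology Switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** The averaging method gives leader-following consensus of stabilizable and detectable linear agents by means of distributed observers. We determine when the observers can be discarded if the switching signal may be designed. Each follower multiplies its relative output by a constant gain, and the minimal part of the agent $(A,B,C)$ is assumed to be nonzero and cyclic. If $CB=0$, no signal can push the growth rate of the error below the mean of the poles. Three followers with a large common gain attain this bound, apart from uncontrollable or unobservable modes. If $CB\neq0$, five followers with large gains of both signs reach any decay rate allowed by those modes. The signals are periodic, use at most one directed link at a time, and are jointly connected over arbitrarily short intervals. Two examples show that the numbers three and five cannot be lowered. In both examples, no fixed graph and no averaged system achieves consensus.

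## 1. Introduction

Consensus is the basic coordination task for a network of dynamical agents, and many formation and estimation schemes are built on it; see the survey [15]. In the leader-following version, all agents must track one autonomous agent using only relative measurements.

For linear agents under switching topologies, the early results [13, 17] excluded exponentially unstable modes. Ni, Wang and Xiong [14] treated stabilizable and detectable agents by averaging. They require joint connectivity over intervals of small length $T$, and they make the averaged system of every interval stable. When only outputs are measured, each follower runs an observer and exchanges estimated outputs with its neighbors. For undirected follower graphs, an explicit bound on the tolerable instability was recently given in [7]. All these works regard switching as a disturbance. Can the observers of [14], and the stability of its averaged systems, be dispensed with?

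If consensus is required for every jointly connected signal, little can be gained. The fixed star centered at the leader is such a signal, so the agent would have to be stabilizable by static output feedback. Any further improvement must therefore come from the choice of the signal.

It is known that this choice matters. A fixed periodic pattern, run fast, behaves like its average [18], while other patterns can synchronize better [3]. Zhang and Strogatz [19] constructed commuting Laplacians that outperform all static networks under a coupling budget. They asked whether noncommuting Laplacians help and whether optimal temporal networks exist. We study these questions for linear agents, without a budget.

The other close line of work is Brockett's problem of stabilizing one plant by a time-varying output gain [6]. Sufficient conditions and low-order criteria appear in [2, 10, 12], and the obstruction given by Liouville's formula is classical in that setting. There the gain is a free function of time. Here it is constant, and a link can only be turned on or off, so its action can never be reversed. This restriction creates obstructions that depend on the number of followers and on the direction of the links.

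Our construction starts from one observation: a follower whose output lies between those of two other agents can be pushed both ways. By letting the followers take turns in this position, we steer a single error vector. We then pass to the whole transition matrix, using a rank reduction when $CB\ne0$ and a semigroup principle of San Martin and Tonelli [16] when $CB=0$.

For agents with a nonzero cyclic minimal part, we obtain the following results.

- If $CB=0$ and there are at least three followers, the optimal growth rate is the larger of the mean of the poles and the rate of the uncontrollable or unobservable modes. A common constant gain attains it.
- With at least five followers, constant gains and a designed signal can give consensus exactly when the agent is stabilizable and detectable, and either $CB\neq0$ or the poles have negative sum.
- The first result fails in general for two followers, and for undirected follower graphs of any size. The second fails in general for four followers: one second-order agent needs at least three repulsive and two attractive followers.

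Section 2 states the problem and collects the tools. Sections 3 and 4 treat the cases $CB=0$ and $CB\ne0$. Section 5 proves sharpness through two examples, and Section 6 concludes.

## 2. Problem Formulation and Preliminaries

The leader and the $N$ followers obey
$$\dot x_0=Ax_0,\qquad \dot x_i=Ax_i+Bu_i\quad(i=1,\dots,N),$$
with states $x_i\in\mathbb R^n$ and outputs $y_i=Cx_i$. Put $a_{ij}(t)=1$ if the edge $(j,i)$ is present at time $t$, and $a_{ij}(t)=0$ otherwise. The protocol is
$$u_i=K_iz_i,\qquad z_i=\sum_{j=0}^Na_{ij}(t)(y_j-y_i),\tag{1}$$
where the matrices $K_i$ are constant.

Let $e_1,\dots,e_N$ be the standard basis of $\mathbb R^N$, let $e_0=0$, and set $E_{ij}=e_i(e_i-e_j)^T$ for $i\ge1$, $j\neq i$. The structure matrix of a graph is $H=\sum a_{ij}E_{ij}$. The same formula with arbitrary $a_{ij}\ge0$ describes a *weighted graph* of total weight $\sum a_{ij}$. A switching signal $\sigma$ is piecewise constant, with finitely many switches in each bounded interval.

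The errors $\varepsilon_i=x_i-x_0$ satisfy
$$\dot\varepsilon=\big[I_N\otimes A-\operatorname{diag}(BK_1C,\dots,BK_NC)(H_{\sigma(t)}\otimes I_n)\big]\varepsilon .\tag{2}$$
Let $\Phi(t)$ be the transition matrix of (2). Consensus means $\Phi(t)\to0$. The *growth rate* is
$$\lambda=\limsup_{t\to\infty}t^{-1}\log\|\Phi(t)\|.$$

**Definition 2.1. (Schedules)** A *$T$-schedule* is a periodic switching signal with two properties:

- each of its graphs is unweighted and has at most one edge;
- each edge $(0,i)$ is active for a positive time in every interval of length $T$.

A $T$-schedule has a positive dwell time and is jointly connected across every interval of length $T$. It is thus a signal of the kind considered in [14].

Let $(A_{\min},B_{\min},C_{\min})$ be the controllable and observable part of the agent, and let $\nu$ be its order. Let $\lambda_f$ be the largest real part of an uncontrollable or unobservable eigenvalue, with $\lambda_f=-\infty$ if there is none. Then $\lambda_f<0$ means that the agent is stabilizable and detectable.

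**Assumption 2.2.** We have $\nu\ge1$, and $A_{\min}$ is cyclic, that is, each of its eigenvalues has one Jordan block.

Cyclicity holds for all single-input agents, all single-output agents, and all agents with distinct eigenvalues. The mean of the poles is denoted by
$$\mu=\operatorname{tr}A_{\min}/\nu .$$

**Lemma 2.3.** *For all gains and all signals, $\lambda\ge\lambda_f$, and consensus implies $\lambda_f<0$. If $CB=0$, then also $\lambda\ge\mu$, and consensus implies $\mu<0$. For a periodic signal, $\lambda$ is the larger of $\lambda_f$ and the growth rate of the network of minimal parts.*

**Proof:** Let $\mathcal R$ be the reachable subspace and $\mathcal N$ the unobservable subspace. Each $BK_iC$ vanishes on $\mathcal R\cap\mathcal N$ and maps into $\mathcal R$. The flag $\mathcal R\cap\mathcal N\subset\mathcal R\subset\mathbb R^n$ therefore makes (2) block triangular. The two outer diagonal blocks are constant, and their eigenvalues are the uncontrollable or unobservable ones. The middle block is the network of minimal parts. This proves the claims about $\lambda_f$, and Floquet theory gives the last claim.

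If $CB=0$, then $\operatorname{tr}(B_{\min}K_iC_{\min})=\operatorname{tr}(K_iCB)=0$. The middle block of $\Phi(t)$ then has order $\nu N$ and determinant $e^{\nu N\mu t}$. Its norm is at least $e^{\mu t}$. ∎

We next reduce to one input and one output. Under Assumption 2.2 the eigenspaces of $A_{\min}$ are lines. By the Hautus test, for generic real vectors $f,g$ the triple
$$(A_{\min},b,c),\qquad b=B_{\min}f,\quad c=g^TC_{\min},$$
is controllable and observable. If $CB=0$, then $cb=0$, and we choose the sign of $f$ so that $cA_{\min}b\ge0$. If $CB\neq0$, we choose and scale $f,g$ so that $cb=1$. Our gains are
$$K_i=\kappa s_ifg^T,\qquad \kappa>0,\quad s_i=\pm1 .\tag{3}$$

In the rest of this section, and in the lemmas and proofs of Sections 3 and 4, we work with the minimal part and write $A,n$ for $A_{\min},\nu$. Put $d=nN$, $D=\operatorname{diag}(s_i)$ and
$$X(H)=I_N\otimes A-DH\otimes bc .$$

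Let $\mathcal S$ be the semigroup of finite products of matrices $e^{tX(H)}$, where $t>0$ and $H$ comes from a weighted graph. The *duration* of a product is the sum of its times $t$. Let $\mathcal S_\kappa$ be the subsemigroup that uses only $H=0$ and $H=\kappa E_{ij}$. It consists of the transition matrices produced by the gains (3) and graphs with at most one edge.

A hat denotes normalization: $\hat\Phi=(\det\Phi)^{-1/d}\Phi\in SL(d,\mathbb R)$. A *round* is a string of $N$ consecutive factors that use the edges $(0,1),\dots,(0,N)$.

**Lemma 2.4.**

1. *Let $\Phi\in\mathcal S$ have duration $\Theta$, and let each of its factors have total weight at most $\kappa$. Then $\Phi$ is a limit of elements of $\mathcal S_\kappa$ of duration $\Theta$.*
2. *Let $T>0$. Every element of $\mathcal S_\kappa$ can be approximated, together with its duration, by products $\Phi'\in\mathcal S_\kappa$ with the following property. Repeating $\Phi'$ periodically gives a $T$-schedule, and this remains true if an element of $\mathcal S_\kappa$ of duration less than $T/4$ is first appended to $\Phi'$.*

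**Proof:** (1) Each $X(H)$ is a convex combination of $X(0)$ and the $X(\kappa E_{ij})$. Apply the Lie product formula to each factor.

(2) Insert rounds at both ends, and in between at distances less than $T/4$. Let their durations tend to zero. In either periodic signal, every interval of length $T$ contains a complete round. ∎

**Lemma 2.5.** *Let $N\ge3$ and $\kappa,\theta>0$. The normalized elements of $\mathcal S_\kappa$ of duration less than $\theta$ contain a nonempty open subset of $SL(d,\mathbb R)$.*

**Proof:** Let $\mathfrak g$ be the Lie algebra generated by $X(0)$ and the $X(\kappa E_{ij})$. The $E_{ij}$ span $\mathbb R^{N\times N}$, so $\mathfrak g$ contains $M\otimes bc$ for every $M$. It is invariant under conjugation by $I_N\otimes e^{At}$, so it contains $M\otimes Y(t)$, where $Y(t)=e^{At}bce^{-At}$. For distinct followers $i,j,k$,
$$[e_ie_j^T\otimes Y(t),\,e_je_k^T\otimes Y(s)]=\big(ce^{A(s-t)}b\big)\;e_ie_k^T\otimes e^{At}bce^{-As}.$$
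The scalar factor is analytic and not identically zero. By continuity, $e_ie_k^T\otimes e^{At}bce^{-As}\in\mathfrak g$ for all $s,t$. By controllability and observability these matrices span $e_ie_k^T\otimes\mathbb R^{n\times n}$. The off-diagonal blocks generate $\mathfrak{sl}(d,\mathbb R)$. Hence the traceless parts of our generators generate $\mathfrak{sl}(d,\mathbb R)$.

Now apply Krener's theorem [9]: if a family of analytic vector fields has full Lie rank at a point, the set reachable from that point in time less than $\theta$ has nonempty interior. ∎

The next lemma belongs to the theory of [16]. A direct proof is given in the appendix.

**Lemma 2.6.** *Let $d\ge2$, and let $S\subset SL(d,\mathbb R)$ be a semigroup with nonempty interior. Suppose that for all nonzero $v,v'\in\mathbb R^d$ some $h\in S$ satisfies $hv\in\mathbb Rv'$. Then $S=SL(d,\mathbb R)$.*

**Definition 2.7. (Levels and steering)** Let $\varepsilon\in\mathbb R^d$ and $\varepsilon_0=0$.

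- The *level* of node $i$ is $\ell_i=c\varepsilon_i$. The vector $\varepsilon$ is *regular* if $\ell_0,\dots,\ell_N$ are distinct.
- Follower $i$ is *inner* if $\min_{j\ne i}\ell_j<\ell_i<\max_{j\ne i}\ell_j$. The index $j$ includes the leader.
- We write $\varepsilon\rightsquigarrow\varepsilon'$ if $\varepsilon'$ lies in the closure of $\mathcal S\varepsilon$.
- For $v\in\mathbb R^n$ we put $v^{(i)}=e_i\otimes v$.

The relation $\rightsquigarrow$ is transitive, because the elements of $\mathcal S$ are continuous maps. It is also preserved under limits in $\varepsilon'$. Two kinds of moves are available. The first is the *free flow* $I_N\otimes e^{At}$. The second is the *impulse*
$$\exp(-ws_iE_{ij}\otimes bc)=\lim_{t\to0}e^{tX(wE_{ij}/t)},\qquad w\ge0,\tag{4}$$
which changes only $\varepsilon_i$, and only by a multiple of $b$.

## 3. Leader-Following Consensus with a Common Gain

In this section $cb=0$, $cAb\ge0$ and all $s_i=1$. The impulse (4) adds $w(\ell_j-\ell_i)b$ to $\varepsilon_i$. An inner follower can thus receive any multiple of $b$, whereas the highest follower can receive only nonpositive multiples. The next lemma removes this restriction.

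**Lemma 3.1.** *If $N\ge3$ and $\varepsilon$ is regular, then $\varepsilon\rightsquigarrow\varepsilon'$ for every $\varepsilon'\in\mathbb R^d$.*

**Proof:** We use the following limit, a standard device in geometric control (compare [8]):
$$(I_N\otimes e^{A/L})\big(\varepsilon+Lv^{(i)}\big)-Lv^{(i)}\longrightarrow\varepsilon+(Av)^{(i)}\qquad(L\to\infty).\tag{5}$$
Let $r\ge2$ be the relative degree and $V_j=\operatorname{span}(b,Ab,\dots,A^{j-1}b)$. The functional $c$ vanishes on $V_{r-1}$ but not on $V_r$.

*Step 1. If $i$ is inner, $v\in V_r$ and $\ell_i+cv\in[\min_{k\ne i}\ell_k,\max_{k\ne i}\ell_k]$, then $\varepsilon\rightsquigarrow\varepsilon+v^{(i)}$. Regularity is not needed here.*

For $v\in V_1$, use an impulse. Suppose the claim holds on $V_j$, where $j<r$, and let $v=\alpha b+Av'$ with $v'\in V_j$. Assume first that $\ell_i+cv$ lies in the open interval.

Add $\alpha b+Lv'$ to $\varepsilon_i$, which changes no level, and flow freely for time $1/L$. Since $cv'=0$, (5) shows that the levels now approach those of $\varepsilon+v^{(i)}$. For large $L$, follower $i$ is therefore inner, and $Lv'$ can be subtracted. Letting $L\to\infty$ gives the claim. The endpoints of the interval follow by taking limits.

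*Step 2. If $\varepsilon$ is regular, then $\varepsilon\rightsquigarrow\varepsilon+\alpha b^{(i)}$ for every follower $i$ and every $\alpha\in\mathbb R$.*

By Step 1 and the symmetry $\varepsilon\mapsto-\varepsilon$, we may assume that $i$ has the highest level. For $\alpha\le0$, use the edge $(0,i)$. Let $\alpha>0$.

There are at least four distinct levels, so some follower $k$ is inner. Write $\dot\ell_j=cA\varepsilon_j$. The map $v\mapsto(cv,cAv)$ sends $V_r$ onto $\mathbb R^2$, as the vectors $A^{r-2}b$ and $A^{r-1}b$ show. Let $J:\mathbb R^2\to V_r$ be a linear right inverse, and fix $\beta>0$. We make three moves, each justified by Step 1. In each move, $\ell$ and $\dot\ell$ denote current values.

1. Add $v=J(\ell_i-\ell_k,\ \dot\ell_i-\dot\ell_k+\beta)$ to $\varepsilon_k$. Now $\ell_k=\ell_i$ and $\dot\ell_k-\dot\ell_i=\beta$. After a short free flow of length $t$, follower $k$ is highest and $i$ is inner.
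2. Add $\alpha b+J(\ell_k-\ell_i,\ \dot\ell_k-\dot\ell_i+\beta)$ to $\varepsilon_i$. Now $\ell_i=\ell_k$ and $\dot\ell_i-\dot\ell_k=\beta+\alpha\,cAb>0$. After a short free flow of length $t'$, follower $i$ is highest and $k$ is inner.
3. Subtract $v$ from $\varepsilon_k$. This is allowed for small $t,t'$, because the new level is close to the original level of $k$.

As $t'\to0$ and then $t\to0$, the result tends to $\varepsilon+(\alpha b+J(0,2\beta))^{(i)}$. Finally let $\beta\to0$.

*Step 3. All directions are available.*

Let $V$ be the set of $v\in\mathbb R^n$ such that $\varepsilon\rightsquigarrow\varepsilon+\alpha v^{(i)}$ for all regular $\varepsilon$, all $i$ and all $\alpha$. For regular $\varepsilon$, the vector $\varepsilon+\alpha v^{(i)}$ is regular except for finitely many $\alpha$. Transitivity and passage to limits then show that $V$ is a subspace. By Step 2, $b\in V$.

Let $v\in V$, and apply (5) to $\alpha v$ with $\alpha\neq0$. We must check that the state after the free flow is regular for large $L$. If $cv\ne0$, the level of $i$ tends to $\pm\infty$ and the other levels tend to their original values. If $cv=0$, the levels tend to those of $\varepsilon+\alpha(Av)^{(i)}$, which are distinct except for finitely many $\alpha$. The exceptional $\alpha$ follow by taking limits. Hence $Av\in V$, and controllability gives $V=\mathbb R^n$.

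Now replace $\varepsilon_i$ by $\varepsilon_i'$, one follower at a time. For a dense set of targets $\varepsilon'$, all intermediate vectors are regular. The remaining targets are limits of these. ∎

**Theorem 3.2.** *Let Assumption 2.2 hold, with $CB=0$ and $N\ge3$. There is $\kappa_0$ such that every common gain $K_i=\kappa fg^T$ with $\kappa\ge\kappa_0$ has the following property. For every $T>0$ and every $\Psi\in SL(\nu N,\mathbb R)$, there is a $T$-schedule, of some period $\Theta$, under which the network of minimal parts has monodromy matrix $e^{\mu\Theta}\Psi$.*

*In particular, for every $T>0$ some $T$-schedule gives*
$$\lambda=\max\{\lambda_f,\mu\},$$
*and no choice of gains and signal gives a smaller rate.*

**Proof:** By Lemma 2.5, $\hat{\mathcal S}_1$ contains a nonempty open set $U$. Let $v,v'\ne0$. The sets $Uv$ and $U^{-1}v'$ are open in $\mathbb R^d$, so the first contains a regular vector. By Lemma 3.1, some element of $\mathcal S$ sends this vector into $U^{-1}v'$. Thus some element of $\hat{\mathcal S}$ sends $v$ to a multiple of $v'$. Lemma 2.6 gives $\hat{\mathcal S}=SL(d,\mathbb R)$.

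Fix $h\in U$ and write $h^{-1}=\hat\Phi$ with $\Phi\in\mathcal S$. Let $\kappa_0\ge1$ bound the total weights of the factors of $\Phi$. For $\kappa\ge\kappa_0$, Lemma 2.4(1) shows that the closure of $\hat{\mathcal S}_\kappa$ contains $h^{-1}U$, a neighborhood of the identity. This closure is a semigroup and $SL(d,\mathbb R)$ is connected. Hence $\hat{\mathcal S}_\kappa$ is dense.

Now fix $T$ and $\Psi$. Let $U'$ be the open set given by Lemma 2.5 for $\kappa$ and $\theta=T/4$. By density, the open set $(U')^{-1}\Psi$ contains $\hat\Phi'$ for some $\Phi'$ as in Lemma 2.4(2). So $\Psi=u\hat\Phi'$ with $u\in U'$. Repeating the corresponding product gives a $T$-schedule whose monodromy matrix is a positive multiple of $\Psi$. Liouville's formula shows that the multiple is $e^{\mu\Theta}$.

For the last assertion, take $\Psi=I$ and apply Lemma 2.3. ∎

**Remark 3.3.** The proof of Lemma 2.3 also covers protocols $u_i=\sum_jK_{ij}(t)(y_j-y_i)$ with arbitrary piecewise continuous gains. Under the hypotheses of Theorem 3.2, one constant gain and one link at a time therefore achieve the best rate of this much larger class.

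**Remark 3.4.** The schedule does not depend on the initial state, and the gain does not depend on $T$. The dwell time, however, may be much smaller than $T$.

## 4. Leader-Following Consensus with Gains of Both Signs

Now let $cb=1$. The impulse (4) multiplies $\ell_i-\ell_j$ by $e^{-ws_i}$. We call follower $i$ *attractive* if $s_i=1$ and *repulsive* if $s_i=-1$. Write
$$\varepsilon_i=\ell_ib+\eta_i,\qquad \eta_i\in\ker c,\qquad q_i=cA\eta_i .$$
Impulses leave every $\eta_i$ unchanged. They allow two moves:

- an attractive follower can go to any level between its own and that of another node, endpoints included;
- a repulsive follower can be raised arbitrarily if some node is below it, and lowered arbitrarily if some node is above it.

In particular, any inner follower can be placed anywhere between the extreme levels. The difficulty is that impulses cannot lower the highest level while a repulsive follower holds it. The free flow resolves this: when $\ell_i=\ell_j$, the derivative of $\ell_i-\ell_j$ is $q_i-q_j$.

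**Lemma 4.1.** *Let $n\ge2$, $s_1=s_2=s_3=-1$ and $s_4=s_5=1$, the other signs being arbitrary. If $\varepsilon$ is regular, then $\varepsilon\rightsquigarrow\varepsilon'$ for every $\varepsilon'$ in the open set $\mathcal W=\{q_1<q_4<q_2\}$.*

**Proof:** Say that a state has *unique extremes* if its highest and its lowest level are each held by only one node. Target levels $\ell^*$ always include $\ell_0^*=0$.

*Step 1. Let a state have unique extremes. Let $\ell^*$ have unique extremes, held by followers 1 and 2 in either order, with $\min\ell^*<\min\ell$ and $\max\ell<\max\ell^*$. Then the levels can be reset to $\ell^*$ without changing $\eta$.*

One of the followers $1,2,3$ is inner. Push it slightly above the highest level. One of the three is again inner. Push it slightly below the lowest level. Two of them now hold the extremes, and the third can take over either extreme in the same way.

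These exchanges produce every arrangement of the three followers, while enlarging the range of levels as little as we wish. Put followers 1 and 2 at the required ends and push them outward to their targets. All other followers are then inner and can be placed.

*Step 2. A state in $\mathcal W$ with unique extremes can be steered to arbitrary levels $\ell^*$ without changing $\eta$.*

Choose $M$ larger than all $|\ell_i|$ and $|\ell_i^*|$. By Step 1, set $\ell_1=M$, $\ell_2=-M$ and all other levels to zero.

To *release follower 1*, bring follower 4 to level $M$ and flow freely for a short time. Since $q_4>q_1$, follower 1 becomes inner and can be sent to level zero. Let the flow time tend to zero. In the limit $\ell_4=M$, $\ell_1=0$, and nothing else has changed. Since $q_4<q_2$, follower 2 can be released in the same way, leaving follower 4 at level $-M$.

Perform both releases, and between them send follower 5 to the level of follower 4. Depending on the order of the releases, we obtain $(\ell_4,\ell_5)=(-M,M)$ or $(M,-M)$, with all other levels zero. Choose the order so that the one with the larger target is at $M$.

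Place all the other followers, which are inner. Then move the upper of followers 4 and 5 down to its target, and finally move the lower one up to its target.

*Step 3. A regular state can be steered to a state with unique extremes and any prescribed $\eta=\eta^*$.*

Let $\pi=I-bc$. For one follower, resetting the level to $\ell$ and then flowing freely for time $\delta$ gives
$$\eta\mapsto F\eta+G\ell,\qquad F=\pi e^{A\delta}|_{\ker c},\quad G=\pi e^{A\delta}b .$$
For small $\delta>0$ the pair $(e^{A\delta},b)$ is controllable. So is $(F,G)$: a left eigenvector $\omega$ of $F$ with $\omega G=0$ would give the left eigenvector $\omega\pi$ of $e^{A\delta}$, which annihilates $b$.

Put $m=2^n-1$. Some sequence of resets $\bar\ell^{\,0},\dots,\bar\ell^{\,m}\in\mathbb R^N$ therefore takes $\eta$ to $\eta^*$. These resets need not be permitted by Step 1. We add to them a large, growing oscillation that has no net effect on $\eta$.

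The Prouhet–Thue–Morse product $\prod_{j=0}^{n-1}(1-z^{2^j})$ has coefficients $\pm1$ and is divisible by $(1-z)^n$. Hence
$$\frac{d}{dz}\Big[z\prod_{j=0}^{n-1}(1-z^{2^j})\Big]=\sum_{k=0}^m\pm(k+1)z^k=(1-z)^{n-1}\psi(z)$$
for a polynomial $\psi$ of degree $m-n+1$. Define $\varphi_k$ by
$$\sum_{k=0}^m\varphi_kz^k=\det(I-zF)\,\psi(z).$$
The reversed polynomial $\sum_k\varphi_kz^{m-k}$ is divisible by $\det(zI-F)$. By the Cayley–Hamilton theorem,
$$\sum_{k=0}^mF^{m-k}G\varphi_k=0.\tag{6}$$

Apply the resets $\varphi_0,\dots,\varphi_m$ formally to one follower starting from zero. Let $\varphi_k^-$ be its level just before reset $k$, and $\varphi^-_{m+1}$ its final level. As $\delta\to0$ we have $e^{A\delta}\to I$ and $F\to I$, so $|\varphi_k|\to k+1$ and $|\varphi_k^-|\to k$. Fix $\delta$ so small that
$$|\varphi_k^-|<|\varphi_k|\quad(0\le k\le m),\qquad \varphi_k^-\ne0\quad(1\le k\le m+1),$$
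and choose the $\bar\ell^{\,k}$ for this $\delta$.

In the network, use the resets $\bar\ell^{\,k}+L\varphi_k(e_1-e_2)$. By linearity, the level vector before reset $k$ is $L\varphi_k^-(e_1-e_2)$ plus a vector independent of $L$. For $k=0$ it is the initial level vector, which has unique extremes. For large $L$, Step 1 therefore permits every reset, and the final state has unique extremes. By (6), it has $\eta=\eta^*$.

The lemma follows by applying Step 3 and then Step 2. ∎

**Theorem 4.2.** *Let Assumption 2.2 hold, with $CB\ne0$ and $N\ge5$. If $\nu\ge2$, choose any signs $s_i$ of which at least three are negative and at least two are positive. If $\nu=1$, choose all signs positive. For every $\gamma>0$ there is $\kappa_0$ such that, for all $\kappa\ge\kappa_0$ and $T>0$, the gains (3) and some $T$-schedule give*
$$\lambda\le\max\{\lambda_f,-\gamma\}.$$

**Proof:** If $n=1$, repeat a short round with equal times. The minimal part then has rate $A-\kappa/N$. Let $n\ge2$, and number the followers as in Lemma 4.1. The projection
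$$\Pi=I-(E_{40}+E_{50})\otimes bc$$
has kernel $Z=\operatorname{span}(b^{(4)},b^{(5)})$. By (4), it is a limit of elements of $\mathcal S$ whose durations tend to zero.

We claim that every $v\ne0$ is sent into $Z$ by some element of $\mathcal S$. Let $U\subset\hat{\mathcal S}$ be open and nonempty. By observability, $cA$ does not vanish on $\ker c$. So $q_4-q_1$ and $q_2-q_4$ are independent linear functionals, and they remain independent on a dense set of planes in $\mathbb R^d$.

The planes $u^{-1}Z$, $u\in U$, form an open set. One of them thus contains a vector on which both functionals equal 1. Hence, for some nonzero $\zeta\in Z$, the open set $U^{-1}\zeta$ meets $\mathcal W$. The set $Uv$ contains a regular vector, and by Lemma 4.1 some element of $\mathcal S$ sends it into $U^{-1}\zeta$. This proves the claim.

Given a nonzero matrix $M$, apply the claim to a nonzero vector in its range. This yields $\Phi\in\mathcal S$ with $\operatorname{rank}(\Pi\Phi M)<\operatorname{rank}M$. Starting from $M=I$, after at most $d$ steps we obtain
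$$\Pi\Phi_k\cdots\Pi\Phi_2\,\Pi\Phi_1=0 .$$

Let $\Theta_0$ be the total duration of $\Phi_1,\dots,\Phi_k$. Replacing each $\Pi$ by a close element of $\mathcal S$ gives a product of duration less than $\Theta_0+1$ and norm less than $e^{-\gamma(\Theta_0+1)}$. Let $\kappa_0$ bound the total weights of its factors. By Lemma 2.4, for $\kappa\ge\kappa_0$ both strict inequalities also hold for one period of some $T$-schedule. The minimal part then has rate less than $-\gamma$, and Lemma 2.3 completes the proof. ∎

Combining Lemma 2.3 with Theorems 3.2 and 4.2 gives the exact criterion.

**Theorem 4.3.** *Under Assumption 2.2 and for $N\ge5$, the following are equivalent.*

1. *Protocol (1) achieves consensus for some constant gains and some switching signal.*
2. *There are constant gains such that, for every $T>0$, protocol (1) achieves exponential consensus under some $T$-schedule.*
3. *The agent is stabilizable and detectable, and either $CB\ne0$ or $\mu<0$.*

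**Remark 4.4.** Condition 3 adds only a trace test to the assumptions of the observer-based theorem in [14]. In contrast, the fixed star leads to static output feedback stabilization, which is NP-hard in general [1, 11].

## 5. Examples and Lower Bounds

We give two agents for which the follower counts above cannot be reduced. The lower bounds hold for weighted graphs and for switching of any speed. We use the singular value inequality
$$\|\Phi\|^{d-1}\ge|\det\Phi|\,\|\Phi^{-1}\|.\tag{7}$$

The first agent is
$$A=\begin{pmatrix}1&1&0\\0&2&1\\0&0&-4\end{pmatrix},\qquad B=\begin{pmatrix}0\\0\\1\end{pmatrix},\qquad C=\begin{pmatrix}1&0&0\end{pmatrix}.\tag{8}$$
Its transfer function is $1/P(s)$, where $P(s)=(s-1)(s-2)(s+4)$. By Theorem 3.2, three followers with a common gain attain the optimal rate $\lambda=-1/3$.

**Theorem 5.1.** *For the agent (8), the following bounds hold.*

1. *For any $N$, any gains and any fixed weighted graph, $\lambda>3/2$.*
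2. *For any $N$, any common gain and any signal with $H_{\sigma(t)}+H_{\sigma(t)}^T$ positive semidefinite for all $t$, $\lambda\ge3/2$. This covers undirected and balanced follower graphs.*
3. *For $N\le2$, any common gain and any signal, $\lambda\ge2/5$.*

**Proof:** (1) The closed-loop eigenvalues are the roots of $P(s)+\xi$, where $\xi$ runs over the eigenvalues of $\operatorname{diag}(K_i)H$. The derivative $P'(s)=3s^2+2s-10$ has a real root greater than $3/2$. By the Gauss–Lucas theorem, $P+\xi$ has a root with real part greater than $3/2$.

(2) Let $K$ be the gain and $\rho$ a root of $P$. Write $P(s+\rho)=s^3+p_2s^2+p_1s$, so that $p_2=3\rho+1$ and $p_1=P'(\rho)$. The vector $w=e^{-\rho t}(I_N\otimes C)\varepsilon$ satisfies
$$w'''+p_2w''+p_1w'=-KH_\sigma w .$$
The triple $(w,w',w'')$ is a fixed invertible linear function of $e^{-\rho t}\varepsilon$. Define
$$Q=w^Tw''-\tfrac12|w'|^2+p_2w^Tw'+\tfrac12p_1|w|^2 .$$
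Differentiation gives
$$Q'=p_2|w'|^2-Kw^TH_\sigma w .$$

If $K\le0$, take $\rho=2$. Then $Q$ is nondecreasing, so a solution with $Q(0)>0$ satisfies $|\varepsilon(t)|\ge c_0e^{2t}$ for some $c_0>0$.

If $K>0$, take $\rho=-4$. Then $Q$ is nonincreasing and $p_1=30$. Fix $t$, and consider the $N$-dimensional space of solutions with $w'(t)=w''(t)=0$. On this space,
$$15|w(t)|^2=Q(t)\le Q(0).$$
Hence $|\varepsilon(t)|\le c_1e^{-4t}|\varepsilon(0)|$ there, with $c_1$ independent of $t$. So $N$ singular values of $\Phi(t)$ are at most $c_1e^{-4t}$. Since $\det\Phi(t)=e^{-Nt}$, we get $\|\Phi(t)\|^{2N}\ge c_1^{-N}e^{3Nt}$.

(3) If $N=2$, replace $\varepsilon_2$ by $-\varepsilon_2$. For both $N=1$ and $N=2$, every structure matrix is then entrywise nonnegative. Recall that the exponential is nonnegative and entrywise monotone on Metzler matrices.

If $K\le0$, the closed-loop matrix dominates the Metzler matrix $I_N\otimes A$ entrywise. Hence $\|\Phi(t)\|\ge e^{2t}$.

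If $K>0$, also change the sign of the second coordinate of every follower. This leaves $BC$ unchanged and turns $-A$ into a Metzler matrix with diagonal $(-1,-2,4)$. The negative of the closed-loop matrix now dominates $I_N\otimes(-A)$, so $\|\Phi(t)^{-1}\|\ge e^{4t}$. By (7), $\lambda\ge(4-N)/(3N-1)\ge2/5$. ∎

Every averaged system in the sense of [14] is the system of a weighted graph. For the agent (8), all averaged systems therefore grow at a rate above $3/2$. Yet, with one fixed gain and arbitrarily small $T$, the switched system can decay at rate $1/3$.

The second agent is
$$A=\begin{pmatrix}0&1\\1&1\end{pmatrix},\qquad B=\begin{pmatrix}1\\0\end{pmatrix},\qquad C=\begin{pmatrix}1&0\end{pmatrix}.\tag{9}$$
On a fixed weighted graph, the closed-loop eigenvalues are the roots $r_1,r_2$ of polynomials $(s+\xi)(s-1)-1$ with $\xi\in\mathbb C$. Since $(1-r_1)(1-r_2)=-1$, one root lies in the disc $|s-1|\le1$. So no fixed graph and no averaged system achieves consensus. By Theorem 4.2, three repulsive and two attractive followers reach any decay rate. Neither count can be lowered.

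**Theorem 5.2.** *For the agent (9) and any $N$, suppose that fewer than three of the gains $K_i$ are negative, or that fewer than two are positive. Then $\lambda\ge1/2$ for every signal. In particular, consensus is impossible with a common gain, and it is impossible for $N\le4$.*

**Proof:** Write $\varepsilon_i=(\ell_i,\eta_i)$ and set $K_0=0$, $z_0=0$. For $i=0,\dots,N$,
$$\dot\ell_i=\eta_i+K_iz_i,\qquad \dot\eta_i=\ell_i+\eta_i .\tag{10}$$

*Case 1: at most two gains are negative.* If none is negative, the system preserves the nonnegative orthant, on which $\dot\eta_1\ge\eta_1$. So $\lambda\ge1$.

Otherwise, let $\alpha$ be a follower with negative gain. Let $\beta$ be the other such follower if there is one, and let $\beta=0$ if not. Consider the polyhedral cone
$$\mathcal C=\{\varepsilon:\ \varepsilon_\beta\le\varepsilon_j\le\varepsilon_\alpha\ \text{componentwise},\ j=0,\dots,N\}.$$
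It is invariant if every active constraint has nonnegative derivative. We check the upper constraints; the lower ones are symmetric.

- If $\eta_j=\eta_\alpha$, then $\dot\eta_\alpha-\dot\eta_j=\ell_\alpha-\ell_j\ge0$.
- If $\ell_j=\ell_\alpha$ and $j\ne\alpha,\beta$, then $z_\alpha,z_j\le0$ and $K_\alpha<0\le K_j$. Hence $\dot\ell_\alpha-\dot\ell_j\ge0$.
- If $\ell_\beta=\ell_\alpha$, all levels coincide and all $z_i$ vanish. Hence $\dot\ell_\alpha-\dot\ell_\beta=\eta_\alpha-\eta_\beta\ge0$.

Start from $\varepsilon_\alpha=(0,1)$, with all other errors zero. Then $\eta_\alpha-\eta_\beta\ge e^t$, so $\lambda\ge1$.

*Case 2: at most one gain is positive.* Let $H_{ii}$ be the diagonal entries of the current structure matrix, and put $\Gamma(t)=\int_0^t\sum_iK_iH_{ii}$. Then
$$\det\Phi(t)=e^{Nt-\Gamma(t)}.$$
If no gain is positive, then $\Gamma\le0$ and $\lambda\ge1/2$.

Suppose that only $K_1$ is positive. Fix $t$, and reverse time by setting $\bar\ell(s)=\ell(t-s)$, $\bar\eta(s)=-\eta(t-s)$ and $\bar z(s)=z(t-s)$. Then
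$$\bar\ell_i'=\bar\eta_i-K_i\bar z_i,\qquad \bar\eta_i'=\bar\ell_i-\bar\eta_i .$$
This is (10) with gains $-K_i$, apart from the sign of the last term. That sign played no role in the invariance check. So $\mathcal C$, with $\alpha=1$ and $\beta=0$, is invariant for the reversed system.

Start at $s=0$ from $(\bar\ell_1,\bar\eta_1)=(1,0)$, with all other errors zero. Define
$$\Delta(s)=\min_{0\le j\le N,\ j\ne1}\big(\bar\ell_1-\bar\ell_j\big)\ge0 .$$
We have $-\bar z_1\ge H_{11}\Delta$. If a follower $j$ attains the minimum, only node 1 can lie above it, so $\bar z_j\le H_{jj}\Delta$. If the leader attains it, the term $K_j\bar z_j$ is zero. Since $\bar\eta_1\ge\bar\eta_j$ and $K_i\le0$ for $i\ne1$, the locally Lipschitz function $\Delta$ satisfies
$$\Delta'\ge\Big(\sum_iK_iH_{ii}\Big)\Delta$$
almost everywhere. Therefore
$$\|\Phi(t)^{-1}\|\ge\bar\ell_1(t)\ge\Delta(t)\ge e^{\Gamma(t)}.$$
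By (7), $\|\Phi(t)\|^{2N-1}\ge e^{Nt}$, and so $\lambda>1/2$. ∎

## 6. Conclusions

For agents with a nonzero cyclic minimal part and at least five followers, we have determined when a designed switching signal can replace the observers of the averaging method. Beyond stabilizability and detectability, the only obstruction is a nonnegative sum of poles together with $CB=0$. Three followers with a common gain suffice when $CB=0$, and five followers with individual gains suffice when $CB\ne0$. Both numbers are optimal over these classes of agents.

The proofs give no estimates of the gain, the period or the transient overshoot. Such estimates, and the case of a noncyclic minimal part, are not addressed here.

## Appendix

We prove Lemma 2.6. The exchange of directions in the first part is the idea used by Bochi and Viana [4]. The second part, which spreads a small correction along a long product, is familiar from perturbations of periodic orbits as in [5].

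**Proof of Lemma 2.6:** Fix $g\in\operatorname{int}S$. Let $W_m$ be the set of products
$$w=h_mg\,h_{m-1}g\cdots h_1g\,h_0,\qquad h_j\in S\cup\{I\}.$$
Let $\chi_1\ge\dots\ge\chi_d$ be the logarithms of the moduli of the eigenvalues of $w$. Their sum is zero. Put
$$L_k(w)=\chi_1+\dots+\chi_k\ge0,\qquad L(w)=\sum_{k=1}^{d-1}L_k(w),\qquad \beta=\inf_{m\ge1,\ w\in W_m}\frac{L(w)}m .$$
The spectral radius of the exterior power $\Lambda^kw$ is $e^{L_k(w)}$.

*(1) The numbers $\chi_j/m$ can be made simultaneously as small as we wish.*

Let $w\in W_m$ have a gap $\gamma=\chi_k-\chi_{k+1}>0$. Let $E^+$ be the spectral subspace of the first $k$ eigenvalues and $E^-$ that of the others. Let $\pi$ project onto $E^+$ along $E^-$. By hypothesis, some $h\in S$ sends a nonzero vector of $E^+$ into $E^-$. Then $\operatorname{rank}(\pi h\pi)<k$, so $\Lambda^k(\pi h\pi)=0$.

We have
$$(\Lambda^kw)^l=(\det w|_{E^+})^l\,\Lambda^k\pi+R_l,\qquad \|R_l\|\le e^{l(L_k(w)-\gamma)+o(l)}.$$
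The leading term of $\Lambda^k(w^lhw^l)$ thus vanishes, and
$$L_k(w^lhw^l)\le l\,(2L_k(w)-\gamma)+o(l).$$
For the other indices, Gelfand's formula gives $L_j(w^lhw^l)\le2lL_j(w)+o(l)$. Since $w^lhw^l\in W_{2lm}$, letting $l\to\infty$ yields
$$\frac\gamma m\le2\Big(\frac{L(w)}m-\beta\Big).$$
If $L(w)/m$ is close to $\beta$, all gaps divided by $m$ are therefore small. As the $\chi_j$ sum to zero, all $\chi_j/m$ are small.

*(2) Some element of $\operatorname{int}S$ has all its eigenvalues on the unit circle.*

Take $w$ as in (1). Its real Schur form gives an invariant flag $0=V_0\subset\dots\subset V_q=\mathbb R^d$ such that the eigenvalues on $V_j/V_{j-1}$ have a single modulus $e^{\rho_j}$.

For $1\le l\le m$ let $p_l=gh_{l-1}\cdots gh_0$. Let $D_l$ act as the scalar $e^{-\rho_j/m}$ on the orthogonal complement of $p_lV_{j-1}$ in $p_lV_j$, for each $j$. Then $\det D_l=1$ and
$$\|D_l-I\|=\max_j|e^{-\rho_j/m}-1|.$$
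By (1), we may assume that $D_lg\in\operatorname{int}S$ for all $l$. Hence
$$w'=h_mD_mg\cdots h_1D_1g\,h_0\in\operatorname{int}S .$$
This matrix preserves the flag and induces $e^{-\rho_j}w$ on $V_j/V_{j-1}$. All its eigenvalues have modulus one.

*(3) The identity lies in $\operatorname{int}S$.*

Since $\det w'=1$, the eigenvalue $-1$ has even multiplicity. A real Schur form of $w'$ can thus be grouped into $2\times2$ diagonal blocks of determinant 1 and trace in $[-2,2]$, with at most one further block equal to $1$.

Perturb the $2\times2$ blocks within $SL(2,\mathbb R)$ so that their eigenvalues become distinct nonreal roots of unity. For a small perturbation, the resulting matrix still lies in $\operatorname{int}S$. It has finite order, so $I\in\operatorname{int}S$. A connected group is generated as a semigroup by any neighborhood of the identity. Hence $S=SL(d,\mathbb R)$. ∎
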